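\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}
\usepackage[title]{appendix}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Why the Quadratic GAN Performs PCA: a Scalar Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic GAN of Feizi, Farnia, Ginart and Tse is a game between a linear generator and a quadratic discriminator. Their main theorem says that every global solution of this game performs principal component analysis (PCA) on the sample covariance matrix. Earlier proofs first identify the value of the discriminator's problem with a Wasserstein distance. We show that this step can be left out. In the eigenbasis of the discriminator, completing a scalar square reduces the theorem to the variance-maximizing property of PCA. The proof assumes only the spectral theorem. It covers singular covariances and repeated eigenvalues, determines all solutions for both players, and yields the population version of the theorem in a few more lines.
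\end{abstract}

\section{Introduction}\label{sec:intro}
A Generative Adversarial Network (GAN) \cite{goodfellow} fits a distribution to data by solving a min-max problem, and one can rarely say what the solution is. Feizi, Farnia, Ginart and Tse \cite{feizi} designed an architecture, the \emph{quadratic GAN}, for which one can. With $r$-dimensional input noise, its optimal generator reproduces the top $r$ principal components of the data \cite[Theorem 2]{feizi}.

This is a statement about matrices, but its proof goes through optimal transport, which is used to find the discriminator's best payoff against every generator. Do we need to know all of these payoffs in order to find the best generator? We show that we do not.

\subsection{The Argument}
Fix a generator, and let $\cS$ be the subspace that it generates. A discriminator amounts to an orthonormal basis of $\cS$ with a positive weight on each basis vector. The weights can be optimized one at a time, after which the payoff is
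\[
\big(\text{variance of the data orthogonal to } \cS\big)+\sum_j (a_j-b_j)^2 ,
\]
where $a_j$ and $b_j$ are the standard deviations of real and generated data along the $j$-th basis vector. The sum is zero for all bases exactly when the generator matches the covariance of the data on $\cS$. The first term is smallest exactly when $\cS$ is a principal subspace. Both can be achieved at once, and together they describe PCA.

Section \ref{sec:formulation} sets up the problem, and Section \ref{sec:qgan} derives this formula and states the main theorem. Appendix \ref{sec:proofs} completes the proofs, including that of the classical fact about principal subspaces.

\subsection{Prior Work}\label{sec:prior}
The closest work falls into three groups.

(1) \emph{Proofs by duality.} In \cite{feizi}, the inner maximum is identified with the squared $W_2$ distance between two Gaussians. This rests on Kantorovich duality, on the description of optimal maps as gradients of convex functions, and on the linearity of these maps for Gaussians. The distance is then minimized by projecting the data onto the range of the generator, an idea that we keep. Farnia and Tse \cite{farnia} recover the result from a general convex duality theorem for constrained discriminators. Cho and Suh \cite{cho} use the projection idea for the population $W_1$ problem.

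(2) \emph{Proofs from a closed form.} The inner maximum can also be evaluated by matrix analysis \cite{alberti,bhatia}. For a data covariance $\bK$ and a generator matrix $\bG$, it is the squared Bures distance $\Tr[\bK+\bG\bG^t-2(\bK^{1/2}\bG\bG^t\bK^{1/2})^{1/2}]$; see \cite{alfonsi} for a recent short derivation of this formula for $W_2^2$. Br\'echet et al.\ \cite{brechet} minimize this expression under a rank constraint by computing its critical points, assuming distinct positive eigenvalues. One can instead pass to its Procrustes form \cite[Theorem 1]{bhatia} and apply the Eckart--Young theorem \cite{eckart}. The analogous problem for quantum fidelity is solved in \cite{melkani}. To say anything about the game, each of these routes must first solve the discriminator's problem for two matrices that need not commute or be invertible.

(3) \emph{Sources of our two steps.} Optimizing the eigenvalues of a positive matrix separately from its eigenvectors is a known device in quantum information. Our formula \eqref{eq:h} is the calculation of Berta, Fawzi and Tomamichel \cite[Lemma 3, $\alpha=1/2$]{berta}, carried out on the range of the generator. Lemma \ref{lem:fan} is Ky Fan's maximum principle \cite{fan} with its equality case; it is the property of PCA on which the proof in \cite{feizi} also ends. We prove both steps in full. Our contribution is the observation that they suffice. Evaluating the supremum over bases that remains in \eqref{eq:h} is the content of a theorem of Fuchs and Caves \cite{fuchs}, but we only need to know when it vanishes, and that is immediate. Duality, transport maps, matrix square roots and matrix derivatives thus all drop out of the proof.

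\section{Formulation}\label{sec:formulation}
Let $1\le r\le d$, and let $\bK$ be a symmetric positive semidefinite $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge 0$. It stands for the true covariance in the population setting and for the sample covariance in the empirical setting. An \emph{$r$-PCA} of $\bK$ is a matrix
\[
\sum_{i\le r}\lambda_i\bv_i\bv_i^t ,
\]
where $\bv_1,\dots,\bv_d$ is an orthonormal basis with $\bK\bv_i=\lambda_i\bv_i$. It is unique unless $r<d$ and $\lambda_r=\lambda_{r+1}>0$. We write $\tau:=\sum_{i>r}\lambda_i$ for the variance that it discards.

\subsection{Population Solution: PCA}
A linear generator $\bG\in\RR^{d\times r}$ maps the noise $X\sim\cN(\mathbf 0,\bI_r)$ to $\bG X$. For data $Y\sim\cN(\mathbf 0,\bK)$, the population problem is to minimize
\[
w(\bG):=W_2^2(\PP_Y,\PP_{\bG X})=\inf \EE\left[\|Y-Z\|^2\right],
\]
where the infimum is over all couplings of $Y$ with a vector $Z$ distributed as $\bG X$.

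\begin{theorem}\label{thm:population}
A generator $\bG$ minimizes $w$ if and only if $\bG\bG^t$ is an $r$-PCA of $\bK$.
\end{theorem}

For full-rank $\bK$ this is \cite[Theorem 1]{feizi}, which serves there as a step towards the main theorem. Here it is a consequence of the main theorem (Appendix \ref{proof:population}).

\subsection{The Min-Max Problem}
The quadratic GAN optimization of \cite{feizi} is
\begin{align}\label{opt:qgan}
\min_{\bG\in\RR^{d\times r}}~\max_{\substack{\bH\in\RR^{d\times d}\\ \range(\bH)=\range(\bG)}} J(\bG,\bH),
\end{align}
where, with $\dagger$ denoting the Moore--Penrose inverse,
\begin{align}\label{eq:J}
J(\bG,\bH):=\Tr\left[(\bI-\bH\bH^t)\bK\right]-\Tr\left[\left((\bH\bH^t)^\dagger-\bI\right)\bG\bG^t\right].
\end{align}
Let $h(\bG)$ be the supremum of $J(\bG,\bH)$ over the feasible $\bH$. A feasible pair $(\bG^*,\bH^*)$ is a \emph{global solution} if $\bG^*$ minimizes $h$ and $J(\bG^*,\bH^*)=h(\bG^*)$.

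\section{Quadratic GAN}\label{sec:qgan}
Fix $\bG$. Let $\bP$ be the orthogonal projection onto $\cS:=\range(\bG)$, and let $k:=\dim\cS\le r$. For a unit vector $\bu\in\cS$, put
\[
a(\bu):=\sqrt{\bu^t\bK\bu}\ \ge 0,\qquad b(\bu):=\|\bG^t\bu\|>0 .
\]

\begin{lemma}\label{lem:scalar}
We have $h(\bG)\ge\Tr[(\bI-\bP)\bK]$, with equality if and only if $\bG\bG^t=\bP\bK\bP$.
\end{lemma}

\begin{proof}
By the spectral theorem, the matrices $\bH\bH^t$ with $\bH$ feasible are exactly the sums $\sum_{j}s_j\bu_j\bu_j^t$, where $\bu_1,\dots,\bu_k$ is an orthonormal basis of $\cS$ and $s_1,\dots,s_k>0$. Then $(\bH\bH^t)^\dagger=\sum_j s_j^{-1}\bu_j\bu_j^t$ and $\bP=\sum_j\bu_j\bu_j^t$. With $a_j=a(\bu_j)$ and $b_j=b(\bu_j)$, the objective \eqref{eq:J} becomes
\begin{align}
J(\bG,\bH)&=\Tr[(\bI-\bP)\bK]+\sum_{j}\left[(1-s_j)\,a_j^2+(1-s_j^{-1})\,b_j^2\right]\nonumber\\
&=\Tr[(\bI-\bP)\bK]+\sum_{j}(a_j-b_j)^2-\sum_{j}\frac{(s_ja_j-b_j)^2}{s_j}.\label{eq:square}
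\end{align}
Each term of the last sum has infimum zero over $s_j>0$: take $s_j=b_j/a_j$, or let $s_j\to\infty$ if $a_j=0$. Hence
\begin{align}\label{eq:h}
h(\bG)=\Tr[(\bI-\bP)\bK]+\sup_{\bu_1,\dots,\bu_k}~\sum_{j}\big(a(\bu_j)-b(\bu_j)\big)^2 ,
\end{align}
and the inequality follows. Every unit vector of $\cS$ belongs to an orthonormal basis of $\cS$, so the supremum is zero if and only if $\bu^t\bK\bu=\bu^t\bG\bG^t\bu$ for all $\bu\in\cS$. A symmetric matrix is determined by its quadratic form, so this says that $\bP\bK\bP=\bP\bG\bG^t\bP$, and $\bP\bG=\bG$.
\end{proof}

The discriminator has now been eliminated. What is left is to choose the subspace that misses the least variance, which is the problem that defines PCA. This gives the main theorem (Appendix \ref{proof:main}).

\begin{theorem}\label{thm:main}
Let $\bK$ be any symmetric positive semidefinite matrix. The minimum of $h$ is $\tau$, and it is attained exactly at those $\bG$ for which $\bG\bG^t$ is an $r$-PCA of $\bK$. A pair $(\bG^*,\bH^*)$ is a global solution of \eqref{opt:qgan} if and only if $\bG^*(\bG^*)^t$ is an $r$-PCA of $\bK$ and $\bH^*(\bH^*)^t$ is the orthogonal projection onto $\range(\bG^*)$.
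\end{theorem}

Taking $\bK$ to be the sample covariance gives \cite[Theorem 2]{feizi}. There is no condition on the number of samples, on eigenvalue gaps, or on the rank of the generator.

\section{Discussion}\label{sec:discussion}
The proof shows how little the theorem asks of the discriminator. With all $s_j=1$, it charges the generator for the variance outside $\cS$. By changing a single $s_j$, it exposes any mismatch of variance inside $\cS$. Once there is no mismatch, \eqref{eq:square} shows that no other choice earns more. Its best response to a general generator, which is where optimal transport and the Bures formula come in, is never needed.

We have dealt with the global solutions of the game. The results of \cite{feizi} on generalization rates and on the stability of gradient methods are separate statements, which we have not revisited.

\begin{thebibliography}{10}

\bibitem{goodfellow}
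I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio.
\newblock Generative adversarial nets.
\newblock In {\em Advances in Neural Information Processing Systems}, 2014.

\bibitem{feizi}
S.~Feizi, F.~Farnia, T.~Ginart, and D.~Tse.
\newblock Understanding GANs: the LQG setting.
\newblock arXiv:1710.10793, 2017.

\bibitem{farnia}
F.~Farnia and D.~Tse.
\newblock A convex duality framework for GANs.
\newblock In {\em Advances in Neural Information Processing Systems}, 2018. arXiv:1810.11740.

\bibitem{cho}
J.~Cho and C.~Suh.
\newblock Wasserstein GAN can perform PCA.
\newblock arXiv:1902.09073, 2019.

\bibitem{alberti}
P.~M. Alberti.
\newblock A note on the transition probability over $C^*$-algebras.
\newblock {\em Letters in Mathematical Physics}, 7, 1983.

\bibitem{bhatia}
R.~Bhatia, T.~Jain, and Y.~Lim.
\newblock On the Bures--Wasserstein distance between positive definite matrices.
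\newblock {\em Expositiones Mathematicae}, 37, 2019. arXiv:1712.01504.

\bibitem{alfonsi}
A.~Alfonsi and B.~Jourdain.
\newblock Quadratic Wasserstein distance between Gaussian laws revisited with correlation.
\newblock arXiv:2506.23742, 2025.

\bibitem{brechet}
P.~Br\'echet, K.~Papagiannouli, J.~An, and G.~Mont\'ufar.
\newblock Critical points and convergence analysis of generative deep linear networks trained with Bures--Wasserstein loss.
\newblock In {\em International Conference on Machine Learning}, 2023. arXiv:2303.03027.

\bibitem{eckart}
C.~Eckart and G.~Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1, 1936.

\bibitem{melkani}
A.~Melkani, C.~Gneiting, and F.~Nori.
\newblock Eigenstate extraction with neural-network tomography.
\newblock arXiv:1911.07506, 2019.

\bibitem{berta}
M.~Berta, O.~Fawzi, and M.~Tomamichel.
\newblock On variational expressions for quantum relative entropies.
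\newblock {\em Letters in Mathematical Physics}, 107, 2017. arXiv:1512.02615.

\bibitem{fan}
K.~Fan.
\newblock On a theorem of Weyl concerning eigenvalues of linear transformations I.
\newblock {\em Proceedings of the National Academy of Sciences}, 35, 1949.

\bibitem{fuchs}
C.~A. Fuchs and C.~M. Caves.
\newblock Mathematical techniques for quantum communication theory.
\newblock {\em Open Systems \& Information Dynamics}, 3, 1995.

\end{thebibliography}

\begin{appendices}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
We begin with the classical characterization of PCA.

\begin{lemma}[Ky Fan]\label{lem:fan}
Let $\bP$ be an orthogonal projection of rank $k\le r$. Then $\Tr[(\bI-\bP)\bK]\ge\tau$, with equality if and only if $\bP\bK\bP$ is an $r$-PCA of $\bK$.
\end{lemma}

\begin{proof}
The numbers $p_i:=\|\bP\bv_i\|^2$ lie in $[0,1]$ and sum to $k$, and $\Tr[\bP\bK]=\sum_i\lambda_ip_i$. Therefore
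\[
\Tr[(\bI-\bP)\bK]-\tau=\sum_{i\le r}(\lambda_i-\lambda_r)(1-p_i)+\sum_{i>r}(\lambda_r-\lambda_i)\,p_i+\lambda_r(r-k),
\]
and every term on the right is nonnegative. Suppose that they all vanish. Then $\range(\bP)$ contains the eigenspaces with eigenvalue above $\lambda_r$ and is orthogonal to those with eigenvalue below $\lambda_r$. After a change of orthonormal basis within the $\lambda_r$-eigenspace, it is thus spanned by $\bv_1,\dots,\bv_k$, so $\bP\bK\bP=\sum_{i\le k}\lambda_i\bv_i\bv_i^t$. This is an $r$-PCA, because either $k=r$ or $\lambda_{k+1}=\dots=\lambda_r=0$. The converse follows by taking traces.
\end{proof}

By Lemmas \ref{lem:scalar} and \ref{lem:fan}, every $\bG$ satisfies
\[
h(\bG)\ \ge\ \Tr[(\bI-\bP)\bK]\ \ge\ \tau ,
\]
and $h(\bG)=\tau$ forces $\bG\bG^t=\bP\bK\bP$ to be an $r$-PCA. Conversely, let $\bG\bG^t=\sum_{i\le r}\lambda_i\bv_i\bv_i^t$, as happens when $\bG$ has columns $\sqrt{\lambda_i}\,\bv_i$. Then $\range(\bG)$ is spanned by the $\bv_i$ with $i\le r$ and $\lambda_i>0$. Hence $\bP\bK\bP=\bG\bG^t$, and both inequalities are equalities. This identifies the minimum of $h$ and its minimizers.

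At a minimizer we have $a_j=b_j>0$ in every orthonormal basis of $\cS$, so \eqref{eq:square} reads $J=\tau-\sum_j b_j^2(s_j-1)^2/s_j$. This equals $\tau$ if and only if all $s_j=1$, that is, $\bH\bH^t=\bP$. \qed

\subsection{Proof of Theorem \ref{thm:population}}\label{proof:population}
Let $\bA=\bH\bH^t$ with $\range(\bG)\subseteq\range(\bH)$. For $\by\in\RR^d$ and $\bz\in\range(\bG)$ we have $\bA\bA^\dagger\bz=\bz$, and so
\[
\|\by-\bz\|^2-\by^t(\bI-\bA)\by+\bz^t(\bA^\dagger-\bI)\bz=(\by-\bA^\dagger\bz)^t\bA(\by-\bA^\dagger\bz)\ge 0 .
\]
Taking expectations under an arbitrary coupling gives $J(\bG,\bH)\le w(\bG)$, and in particular $h\le w$. If $\bG\bG^t$ is not an $r$-PCA, Theorem \ref{thm:main} gives $w(\bG)\ge h(\bG)>\tau$. If it is one, then $\bG\bG^t=\bP\bK\bP$, so $\bP Y$ is distributed as $\bG X$ and
\[
\tau=h(\bG)\le w(\bG)\le\EE\left[\|Y-\bP Y\|^2\right]=\Tr[(\bI-\bP)\bK]=\tau .
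\]
Thus $w$ has the same minimum and the same minimizers as $h$. \qed

\medskip
Reference \cite{feizi} also writes the game with the weaker constraint $\range(\bG)\subseteq\range(\bH)$. By the argument just given, the inner value of that game lies between $h(\bG)$ and $w(\bG)$. Its optimal generators are therefore again exactly those for which $\bG\bG^t$ is an $r$-PCA of $\bK$.

\end{appendices}

\end{document}
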